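# Honest confidence balls in Poisson regression: the exact gain from dependent covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-parametric Poisson regression and ask whether dependence between the covariates can be an advantage. It cannot improve the rate of estimation. It can improve the accuracy with which the error of an estimator is certified, and we determine by how much.

First, we consider designs in which independent random sites are observed repeatedly. For every list of multiplicities and every Sobolev smoothness $s\ge 0$, we find the smallest size of an honest $L^2$ confidence ball, up to constants that do not depend on the multiplicities. The answer is a variational formula involving only the number of covariates in a short interval.

Second, we determine the largest gain compatible with $\beta$-mixing at rate $k^{-\theta}$. For the most favourable such process, a ball that is honest at smoothness $s$ can adapt to smoothness $p$ if and only if $p\le\max\{2s,1/2,1/(2\theta)\}$. For independent covariates the limit is $\max\{2s,1/2\}$. Upper and lower bounds match without logarithmic gaps.

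## 1. Introduction

We observe $(X_1,Y_1),\dots,(X_n,Y_n)$. Each covariate $X_i$ is uniform on $[0,1)$, and given all covariates the counts $Y_i$ are independent Poisson variables with means $\lambda(X_i)$. Kroll [Kro17] constructed adaptive estimators of $\lambda$ for independent and for $\beta$-mixing covariates, and concluded that weak dependence costs little. Related conclusions for other regression models appear in [BCV01] and, under long-range dependence, in [DM24]. These works take independent covariates as the benchmark. We ask: **can the cost of dependence be negative, and what is the exact gain for a given pattern of dependence?**

Persistent covariates are common with count data. For example, a price stays fixed for an irregular period while sales are counted daily. Such persistence does not improve the minimax rate of estimation (Proposition 3.2). The user of an adaptive estimator, however, also needs to know how large its error is. This is the problem of honest confidence balls, and there the answer is different.

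For independent observations that problem is well understood [JL03, CL06, RV06, BN13]; see [AL26] for recent work on binary regression. Suppose that coverage is required at smoothness $s$ and that the true function has smoothness $p\ge s$. The optimal squared radius is then
$$n^{-2p/(2p+1)}+n^{-4s/(4s+1)}.$$
When the noise variance is known, the second term can be capped at $n^{-1/2}$ [Li89, Bar04]. This second term is the cost of certifying the error, and it restricts adaptation to $p\le\max\{2s,1/2\}$.

We show how this cost depends on the joint law of the covariates.

1. If independent sites are observed $K_1,K_2,\dots$ times, the cost is the quantity $\rho_s(K)$ of Subsection 2.4, for every $K$ and every $s$ (Theorem 3.3). Replication and smoothness interact: replicates that are useless for $s=0$ can give a polynomial gain for $s=1$ (Example 3.5).
2. Among stationary processes with $\beta_k\le bk^{-\theta}$, where $\theta<1$, the smallest cost is $\min\{n^{-4s/(4s+1)},n^{-1/(1+\theta)}\}$. For $\theta=1$ the gain is at most logarithmic, and for $\theta>1$ there is none (Corollary 4.3).

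The closest statistical work known to us is [CMS22], which finds the sparse detection rate for every variance profile in a Gaussian sequence model, extending [CCT17]. There the sparsity is known, and the alternative can be placed on the noisiest coordinates. Here the precisions fall at random locations, all sparsities must be handled together, and an upper confidence bound is required instead of a test. Tests of homogeneity for binomial random effects are studied in [KWB25]. The principle that randomly assigned unequal precisions help to estimate a sum is the *precision sampling* of [AKO11]. In that work the algorithm chooses the precisions and the errors are bounded, whereas our precisions are arbitrary and given.

We also borrow several techniques. The sample splitting comes from [RV06], the centred thresholded statistics from [CCT17], and the mixture method for lower bounds from [IS03]. That binning retains a fixed share of the norm of a smooth function is known from goodness-of-fit testing [APS18]. The main new step is a selection of observations for each amplitude of the error which makes the noise summable over all amplitudes, for every $K$.

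Section 2 fixes the framework. Section 3 treats replicated designs, Section 4 treats $\beta$-mixing designs, and Section 5 concludes. The proofs are in the appendix.

## 2. Methodology

### 2.1. Notation

Let $\|\cdot\|$ be the norm of $L^2[0,1)$ and $(\phi_j)_{j\in\mathbb Z}$ the real trigonometric basis, where $\phi_{\pm j}$ have frequency $j$. Put
$$|f|_s^2=\sum_j(1\vee|j|)^{2s}\langle f,\phi_j\rangle^2 .$$
Fix known constants $\xi,R>0$ and define
$$\Lambda(0)=\{\lambda:0\le\lambda\le\xi\},\qquad \Lambda(s)=\{\lambda\in\Lambda(0):|\lambda|_s^2\le R\}\quad(s>0).$$
For $s>0$ these are the bounded Sobolev ellipsoids of [Kro17]. The constant function $\mu=\frac12\min\{1,\xi,\sqrt R\}$ belongs to all of these classes.

Fix $\alpha\in(0,1/4)$. Constants, including those in $\lesssim$ and $\asymp$, may depend on $\alpha,\xi,R,s$, and on $p,\theta,b$ where these occur. They do not depend on $n$, $\lambda$ or the multiplicities $K$.

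### 2.2. Honest confidence balls

A *design* is a random vector $X=(X_1,\dots,X_n)$ with uniform marginals whose law does not depend on $\lambda$. A confidence ball is a pair of statistics $(\hat\lambda,\hat r)$, possibly randomized. It is *honest over* $\Lambda(s)$ if
$$\mathbb P_\lambda(\|\hat\lambda-\lambda\|\le\hat r)\ge1-\alpha\qquad\text{for all }\lambda\in\Lambda(s).$$
For $\Lambda'\subseteq\Lambda(s)$, let $\mathcal R_n(X;s,\Lambda')$ be the infimum of all $\varepsilon$ for which some ball that is honest over $\Lambda(s)$ satisfies
$$\sup_{\lambda\in\Lambda'}\mathbb P_\lambda(\hat r^2>\varepsilon)\le\alpha .$$
For $\Lambda'=\{\mu\}$ nothing has to be estimated. Hence $\mathcal R_n(X;s,\{\mu\})$ isolates the cost of certification.

### 2.3. Dependency assumptions

A *profile* is a list $K$ of integers $K_1\ge\dots\ge K_\nu\ge1$ with sum $n$. The design is *replicated with profile $K$* if there are independent uniform *sites* $Z_1,\dots,Z_\nu$ such that $Z_j$ occupies $K_j$ prescribed positions of $X$. Independent covariates correspond to $K=(1,\dots,1)$.

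For a strictly stationary process, $\beta_k$ is the total variation distance between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$ and the product of their laws. For $\theta,b>0$, let $\mathcal B(\theta,b)$ be the class of strictly stationary processes with uniform marginal and $\beta_k\le bk^{-\theta}$ for all $k\ge1$.

### 2.4. Occupation counts

Set
$$h(x)=\cosh x-1,\qquad H_a(x)=\min\{a,\,a^2h(x)\}.$$
We use the bounds $x^2/2\le h(x)\le e^x/2$ for $x\ge0$, and $h(x)\le x^2$ for $0\le x\le1$.

Divide $[0,1)$ into $D$ equal cells and let $N_1,\dots,N_D$ be the numbers of covariates in them. Suppose that $\lambda$ is perturbed by about $\pm\sqrt t$ on a random fraction $a$ of the cells. The perturbation has squared norm of order $at$. A cell visited $N$ times carries information of order $a^2h(tN)$ about it, but never more than the probability $a$ that the cell is perturbed. This suggests the following definition.

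For a profile $K$, let $N^{(D)}=\sum_jK_j\epsilon_j$ with independent Bernoulli$(1/D)$ variables $\epsilon_j$. This is the count in one cell. For $s>0$ put
$$\rho_s(K)=\sup\Big\{at:\ a,t\in(0,1],\ D\in\mathbb N,\ aD\ge32,\ at\le D^{-2s},\ D\,\mathbb E H_a(tN^{(D)})\le\tfrac1{128}\Big\}.$$
For $s=0$ the cells may be arbitrarily small, and we put
$$\rho_0(K)=\sup\Big\{at:\ a,t\in(0,1],\ \sum_jH_a(tK_j)\le\tfrac1{128}\Big\}.$$
Both quantities are positive. Parameters satisfying the constraints are called *feasible*.

## 3. Replicated observations

### 3.1. Upper bound

The loss of any estimator built from every second site can be certified up to a constant factor and the additive term $\rho_s(K)$.

**Theorem 3.1.** *Let $s\ge0$ and let $X$ be replicated with profile $K$. Let $\hat\lambda$ take values in $\Lambda(s)$ and use only the observations at $Z_2,Z_4,\dots$. Then there is a statistic $\hat r\le\xi$ such that $(\hat\lambda,\hat r)$ is honest over $\Lambda(s)$ and*
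$$\mathbb P_\lambda\Big(\hat r^2\le C\big(\|\hat\lambda-\lambda\|^2+\rho_s(K)\big)\Big)\ge1-\frac\alpha2\qquad\text{for all }\lambda\in\Lambda(s).$$
*The constant $C$ depends only on $\alpha,\xi,R,s$.*

The construction splits each count into two conditionally independent Poisson halves. Products of centred functions of the two halves have non-negative expectation, even at sites observed only once.

### 3.2. Lower bound

The lower bounds need no assumption on the dependence.

**Proposition 3.2.** *Let $X$ be any design and $s\ge0$.*

*(i) Suppose that $a,t\in(0,1]$, $aD\ge32$, $at\le D^{-2s}$ and*
$$\mathbb E\Big[1\wedge\sum_{\ell=1}^DH_a(tN_\ell)\Big]\le\frac1{128}.$$
*Then $\mathcal R_n(X;s,\{\mu\})\gtrsim at$.*

*(ii) Let $p\ge s$ and $p>0$. There is $c>0$ such that every estimator satisfies*
$$\sup_{\lambda\in\Lambda(p)}\mathbb P_\lambda\big(\|\hat\lambda-\lambda\|^2\ge cn^{-2p/(2p+1)}\big)\ge\tfrac12 .$$
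*In particular, $\mathcal R_n(X;s,\Lambda(p))\gtrsim n^{-2p/(2p+1)}$.*

### 3.3. Adaptive confidence balls

**Theorem 3.3.** *For every $s\ge0$ and every replicated design with profile $K$,*
$$\mathcal R_n(X;s,\{\mu\})\asymp\rho_s(K).$$
*If the number of sites satisfies $\nu\ge c_0n$, then for all $p\ge s$ with $p>0$,*
$$\mathcal R_n(X;s,\Lambda(p))\asymp n^{-2p/(2p+1)}+\rho_s(K),$$
*with constants depending also on $c_0$. One ball attains this rate for all such $p$.*

The proofs also identify $\rho_s(K)$ as the squared minimax separation rate for testing $\lambda=\mu$ within $\Lambda(s)$. The test rejects when the radius around $\hat\lambda=\mu$ satisfies $\hat r^2>C\rho_s(K)$.

A ball that is honest over $\Lambda(0)$ is honest over $\Lambda(s)$. Theorem 3.3 therefore implies
$$\rho_s(K)\lesssim\rho_0(K).\tag{1}$$

**Example 3.4 (Independent covariates).** Every profile with $\nu$ sites satisfies
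$$\rho_s(K)\le\min\{\nu^{-4s/(4s+1)},\nu^{-1/2}\}.\tag{2}$$
For independent covariates $\nu=n$, and (2) is sharp by Theorem 4.2. This recovers the classical rate.

**Example 3.5 (Interaction with smoothness).** Let $\lfloor n^{2/7}\rfloor$ sites be observed $\lfloor n^{5/7}/2\rfloor$ times each, and all other sites once. Then
$$\rho_0(K)\asymp n^{-1/2},\qquad \rho_1(K)\asymp n^{-6/7}(\log n)^{2/3}.$$
For independent covariates the two rates are $n^{-1/2}$ and $n^{-4/5}$. Thus $\rho_s(K)$ can be polynomially smaller than both bounds (1) and (2). The replicated sites detect wide, shallow errors, while local averages over the other sites detect narrow, tall ones.

## 4. Mixing observations

Define
$$\varrho_n(\theta)=\begin{cases}n^{-1/(1+\theta)},&0<\theta<1,\\ (n\log n)^{-1/2},&\theta=1,\\ n^{-1/2},&\theta>1,\end{cases}\qquad\quad \Delta_n=\min\{n^{-4s/(4s+1)},\varrho_n(\theta)\}.$$
Throughout this section $n\ge2$, $p\ge s\ge0$ and $p>0$.

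### 4.1. Upper bound

Let $L\ge1$ be an integer random variable with $\mathbb P(L>l)=\epsilon l^{-1-\theta}$ for integers $l\ge1$, where
$$\epsilon=\min\Big\{2^{-1-\theta},\frac{b\theta}{2(1+\theta)}\Big\}.$$
Let $X^\theta$ be the stationary process that draws a uniform value, holds it for an independent time distributed as $L$, and then starts afresh. This is a renewal reward process, a standard model of long memory [TL86].

**Theorem 4.1.** *The process $X^\theta$ belongs to $\mathcal B(\theta,b)$, and*
$$\mathcal R_n(X^\theta;s,\{\mu\})\lesssim\Delta_n,\qquad \mathcal R_n(X^\theta;s,\Lambda(p))\lesssim n^{-2p/(2p+1)}+\Delta_n .$$
*The balls do not use $p$, $\theta$ or $b$.*

### 4.2. Lower bound

No process with the same mixing rate does better, whether or not it has ties.

**Theorem 4.2.** *Every $X\in\mathcal B(\theta,b)$ satisfies*
$$\mathcal R_n(X;s,\{\mu\})\gtrsim\Delta_n,\qquad \mathcal R_n(X;s,\Lambda(p))\gtrsim n^{-2p/(2p+1)}+\Delta_n .$$

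Combining the two theorems and comparing exponents gives the following.

**Corollary 4.3.** *We have*
$$\inf_{X\in\mathcal B(\theta,b)}\mathcal R_n(X;s,\Lambda(p))\asymp n^{-2p/(2p+1)}+\min\{n^{-4s/(4s+1)},\varrho_n(\theta)\}.$$
*This is of the order of the estimation rate if and only if $p\le\max\{2s,1/2,1/(2\theta)\}$.*

The cost of certification can therefore be polynomially smaller than under independence exactly when $\theta<\min\{1,1/(4s)\}$. For example, when $s=1$ and $\theta=1/8$, the range of adaptation grows from $1\le p\le2$ to $1\le p\le4$. Under the assumption $\theta\ge9$ of [Kro17], no gain in rate is possible.

## 5. Conclusion and outlook to future research

For the certification of an estimator, independent covariates are not the best case. We have determined the gain for every replicated design, and the largest gain at every arithmetic mixing rate.

Corollary 4.3 concerns the most favourable member of $\mathcal B(\theta,b)$; slow mixing alone does not guarantee a gain. For a general process we have only the lower bounds, and it would be interesting to know which processes without ties attain them. Our constants are large and we have run no simulations, so calibration for moderate samples remains open.

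## Appendix A. Proofs of Section 3

### A.1. Proof of Theorem 3.1

Condition on the even sites and their counts. Then $g=\hat\lambda$ is a fixed element of $\Lambda(s)$, and only the odd sites are used below. Put $f=\lambda-g$. We have $|f|\le\xi$, and $|f|_s\le2\sqrt R$ if $s>0$.

Throughout, $J$ ranges over $1,2,4,\dots$. Set
$$A=8192/\alpha,\qquad r_0=2\rho_s(K),\qquad r=2Ar_0 ,$$
and for $s>0$ set $D=\lfloor r_0^{-1/(2s)}\rfloor$. If $\rho_s(K)$ exceeds a fixed constant, then $\hat r=\xi$ proves the theorem. We may therefore assume that $r<1$ and, for $s>0$, that $D\ge32A$.

For $s>0$, let $J_*$ be the largest $J\le D/(32A)$, so that $J_*^{-2s}\asymp D^{-2s}\asymp r$. For $s=0$, let $J_*=\infty$.

*Step 1: grouping.* For $s=0$, each odd site forms a group. For $s>0$, the odd sites in the same one of the $D$ cells form a group. Let $n_1\ge n_2\ge\dots$ be the numbers of observations in the groups, followed by zeros. Ties are ordered by the smallest site index. Consider the observable event
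$$\Xi=\Big\{\sum_{j\ge J}h(Jrn_j)\ge J^2\ \text{ for all }J\le J_*\text{ with }Jr<1\Big\}.$$
We claim that $\mathbb P(\Xi^c)\le\alpha/4$.

Fix such a $J$, and put $a=1/(AJ)$ and $t=Jr/2$. Since $at=r_0>\rho_s(K)$, these parameters are not feasible. All constraints other than the last one hold, so the last one fails.

For $s>0$, write $N^{(D)}=N'+N''$ for the contributions of the odd and the even sites. As $K_{2j}\le K_{2j-1}$, the variable $N''$ is stochastically smaller than $N'$. Hence
$$\mathbb EH_a(tN^{(D)})\le2\,\mathbb EH_a(2tN').$$
For $s=0$, the odd terms make up at least half of $\sum_jH_a(tK_j)$. In both cases, division by $a^2$ shows that
$$\Sigma_J=\sum_j\min\{AJ,h(Jrn_j)\}\quad\text{satisfies}\quad\mathbb E\Sigma_J\ge A^2J^2/256 .$$

For $s=0$ this sum is deterministic. For $s>0$ it is a sum over cells of non-positively correlated terms. Indeed, the term of one cell is increasing in the independent indicators that the sites fall into that cell. The conditional mean of the term of any other cell is decreasing in these indicators, so Harris' inequality applies.

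It follows that $\operatorname{Var}\Sigma_J\le AJ\,\mathbb E\Sigma_J$ and
$$\mathbb P(\Sigma_J<A^2J^2/512)\le1024/(AJ).$$
These probabilities sum to at most $\alpha/4$. Removing the terms with $j<J$ lowers $\Sigma_J$ by at most $AJ^2$, and $A^2/512-A\ge1$. This proves the claim.

*Step 2: properties of the groups.* From now on, condition also on the partition of the odd sites into groups, and assume that $\Xi$ holds. For $s>0$, the groups then occupy distinct cells drawn uniformly without replacement. Given those cells, the sites are independent and uniform within them.

Let $\lambda_j,g_j,f_j$ be the averages of $\lambda,g,f$ over the $n_j$ covariates of group $j$. We need four facts.

**(P1)** *If $\zeta_j$ depends only on the data of group $j$ and on its own randomization, then $\operatorname{Var}\sum_j\zeta_j\le2\sum_j\mathbb E\zeta_j^2$.*

For $s=0$ the terms are independent. For $s>0$, let $z_j(\ell)$ be the mean of $\zeta_j-\mathbb E\zeta_j$ given that group $j$ lies in cell $\ell$. Then $\sum_\ell z_j(\ell)=0$, so
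$$\sum_{j\ne k}\operatorname{Cov}(\zeta_j,\zeta_k)=-\frac{\sum_\ell\sum_{j\ne k}z_j(\ell)z_k(\ell)}{D(D-1)}\le\frac{\sum_\ell\sum_jz_j(\ell)^2}{D(D-1)}\le\sum_j\mathbb E\zeta_j^2 .$$

**(P2)** *We have $\mathbb Ef_j^2\le\|f\|^2$ and $\mathbb P(|f_j|>u)\le G(u)$, where $G$ is non-increasing and $\int_0^\infty uG(u)\,du=2\|f\|^2$.*

Each site is still uniformly distributed. By Jensen's inequality, $\mathbb E\varphi(f_j)\le\int\varphi(f)$ for convex $\varphi$. Take $G(u)=(2/u)\int(|f|-u/2)_+$ and apply Markov's inequality.

**(P3)** *There is a function $F$ with $0\le F\le\|f\|_\infty$ and $\|F\|^2\ge\|f\|^2/8-Cr$ such that*
$$\mathbb P(|f_j|\ge u)\ge\tfrac12\operatorname{Leb}(F\ge u)\qquad\text{for all groups }j\text{ and all }u>0.$$

For $s=0$ take $F=|f|$. For $s>0$, let $\bar f$ be the cellwise mean of $f$. Put $F=|\bar f|/2$ on the cells where the variance of $f$ is at most $\bar f^2/8$, and $F=0$ elsewhere. Chebyshev's inequality within a cell gives the tail bound. Moreover,
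$$4\|F\|^2\ge\|\bar f\|^2-8\|f-\bar f\|^2=\|f\|^2-9\|f-\bar f\|^2 .$$
Split $f$ at frequency $m$ and apply the Poincaré inequality in each cell to the low-frequency part. This gives
$$\|f-\bar f\|\le2\sqrt R\,m^{-s}+(2m/D)\|f\|.$$
With $m=D/12$ we obtain $\|f-\bar f\|^2\le\|f\|^2/18+Cr$, as required.

**(P4)** *Put $\omega=r+\|f\|_\infty^2/J_*$. For every $\eta>0$ we have $\omega\le\eta\|f\|^2+C_\eta r$.*

For $s=0$ we have $\omega=r$. For $0<s\le1/2$, use $J_*^{-1}\le J_*^{-2s}\lesssim r$. For $s>1/2$, use
$$\|f\|_\infty^2\le C(m\|f\|^2+m^{1-2s})$$
with $m=\eta J_*/C$. This inequality follows from the Cauchy–Schwarz inequality for the Fourier series if $m\ge1$, and from $|f|\le\xi$ if $m<1$.

*Step 3: selection of observations.* Define the non-increasing function
$$B(J)=\sum_j\min\{rn_j,1/J\}^2 .$$
We have $B(1)\ge1$. This is clear if $rn_1\ge1$, and otherwise it follows from $\Xi$ and $h(x)\le x^2$. Let $J_0$ be the smallest $J$ with $B(J)<1/2$. Since $B(2J)\ge B(J)/4$, we have $B(J_0)\ge1/8$. The weights $w_j=\min\{rn_j,1/J_0\}^2/B(J_0)$ sum to one and satisfy
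$$w_j\le8/J_0^2,\qquad w_j\le8rn_j,\qquad w_j\le8r^2n_j^2.\tag{3}$$

If $J_0\le J_*$, put $\mathcal J=\{J\ge J_0:Jr<1\}$ and $\tau=J_0r$. Otherwise put $\mathcal J=\emptyset$ and $\tau=\|f\|_\infty^2$. The number $\tau$ is used only in the analysis. In both cases $w_j\tau\le8\omega$.

We claim that for $J\in\mathcal J$ there are integers $m_J\ge\min\{J,J_*\}$ such that $x_J=Jrn_{m_J}>1$ and
$$\sum_{J\in\mathcal J}\Big(1+\frac J{\sqrt{m_J}}\Big)e^{-2x_J}\lesssim1.\tag{4}$$

Let $M_J=\#\{j:Jrn_j>1\}$ and $y_J=M_J/J^2$. Summing a geometric series for each $j$ gives
$$\sum_{J\ge J_0}y_J\le\tfrac43B(J_0)<1 .$$
Suppose that $J\in\mathcal J$ and $J\le J_*$. The groups with $Jrn_j\le1$ contribute at most $J^2B(J)<J^2/2$ to the sum defining $\Xi$. Therefore
$$\sum_{j=J}^{M_J}e^{Jrn_j}>J^2 .$$
Since $\sum_{j\le M}j^{-1/2}\le2\sqrt M$, some $m_J\in[J,M_J]$ satisfies $e^{x_J}\ge J^2/(2\sqrt{m_JM_J})$. Consequently
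$$e^{-x_J}\le2y_J,\qquad Je^{-x_J}/\sqrt{m_J}\le2\sqrt{y_J},$$
and the corresponding term of (4) is at most $8y_J$.

If $J=2^kJ_*\in\mathcal J$ with $k\ge1$, then also $J_*\in\mathcal J$, and we take $m_J=m_{J_*}$. Then $x_J=2^kx_{J_*}$, so the term of (4) is at most $8\cdot2^ke^{-2(2^k-1)}$. This proves (4).

*Step 4: the statistic.* Split the total count of group $j$ into $S_j'$ and $S_j''$ by tossing a fair coin for each unit. Given $X$, these are independent Poisson variables with mean $n_j\lambda_j/2$. The residuals
$$U_j'=2S_j'/n_j-g_j,\qquad U_j''=2S_j''/n_j-g_j$$
have conditional mean $f_j$ and conditional variance $2\lambda_j/n_j$.

Put $\kappa=\max\{2\xi,256\}$, and for $J\in\mathcal J$ put $u_J=\kappa\sqrt{Jr}\le\kappa$. Let $v_J$ be the odd function that is $0$ on $[0,u_J/2]$, is $1$ on $[3u_J/4,\infty)$, and is linear in between. For $j\le m_J$ and $z\in[0,\xi]$ define
$$e_{Jj}(z)=\mathbb E\,v_J(2S/n_j-g_j),\qquad S\sim\operatorname{Poisson}(n_jz/2),$$
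with $g_j$ held fixed. Set
$$V_{Jj}=\big(v_J(U_j')-e_{Jj}(g_j)\big)\big(v_J(U_j'')-e_{Jj}(g_j)\big),$$
$$T=\sum_jw_jU_j'U_j''+\sum_{J\in\mathcal J}\frac{Jr}{m_J}\sum_{j\le m_J}V_{Jj}.$$
We always have $|V_{Jj}|\le4$ and
$$\mathbb E[V_{Jj}\mid X]=(e_{Jj}(\lambda_j)-e_{Jj}(g_j))^2\ge0 .$$

For $j\le m_J$ we have $n_ju_J^2\ge\kappa^2x_J$, and hence $2/n_j\le u_J/8$. Lemma D.1 gives
$$\mathbb P\Big(\Big|\frac{2S}{n_j}-z\Big|\ge\frac{u_J}4\Big)\le2\exp\Big(-\frac{n_ju_J^2}{64(z+u_J/12)}\Big)\le q_J:=2e^{-4x_J}<\frac1{12}.$$
In particular $|e_{Jj}(g_j)|\le q_J$. If $|f_j|\ge u_J$, then $|e_{Jj}(\lambda_j)|\ge1-2q_J$. Thus
$$\mathbb E[V_{Jj}\mid X]\ge\tfrac12\qquad\text{if }|f_j|\ge u_J.\tag{5}$$

Now let $|f_j|\le u_J/8$ and let $z$ lie between $g_j$ and $\lambda_j$. With $U=2S/n_j-g_j$, differentiation of the Poisson probabilities gives
$$0\le e_{Jj}'(z)=\frac{n_j}2\,\mathbb E\big[v_J(U+2/n_j)-v_J(U)\big]\le\frac4{u_J}\,\mathbb P\Big(|U|>\frac{3u_J}8\Big)\le\frac{4q_J}{u_J}.$$
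Each factor of $V_{Jj}$ also has conditional second moment at most $4q_J$. Hence
$$\mathbb E[V_{Jj}\mid X]\le\frac{16q_J^2f_j^2}{u_J^2},\qquad\mathbb E[V_{Jj}^2\mid X]\le16q_J^2\qquad\text{if }|f_j|\le\frac{u_J}8.\tag{6}$$

*Step 5: the mean.* Write $T=\widetilde T+Q$, where $Q=\sum_jw_j(f_j^2-\tau)_+$. Then $Q\ge0$ and $\mathbb EQ\le\|f\|^2$. By (P3) and (5),
$$\mathbb E\widetilde T\ge\frac14\int\Big(\min\{F^2,\tau\}+\sum_{J\in\mathcal J}Jr\,\mathbf 1\{F\ge u_J\}\Big).$$
The integrand is at least $F^2/(2\kappa^2)$. This is clear where $F^2\le\kappa^2\tau$, which covers the case $J_0>J_*$. Elsewhere, the largest $J$ with $\kappa^2Jr\le F^2$ belongs to $\mathcal J$, because $F\le\xi<\kappa$, and it satisfies $Jr>F^2/(2\kappa^2)$. With $c_1=1/(64\kappa^2)$ we obtain
$$\mathbb E\widetilde T\ge c_1\|f\|^2-Cr.\tag{7}$$

The $u_J$ increase geometrically, so (P2) implies
$$\sum_{J\in\mathcal J}Jr\,G(u_J/8)\lesssim\|f\|^2.\tag{8}$$
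Together with (4) and (6), this gives $0\le\mathbb E\widetilde T\lesssim\|f\|^2$.

*Step 6: the variance.* We split $\widetilde T$ into four parts and use (P1).

- By (3), the variance of $\sum_jw_j(U_j'U_j''-f_j^2)$ is at most
$$2\sum_jw_j^2\Big(\frac{4\xi\|f\|^2}{n_j}+\frac{4\xi^2}{n_j^2}\Big)\lesssim r\|f\|^2+r^2 .$$
- The variance of $\sum_jw_j\min\{f_j^2,\tau\}$ is at most $16\omega\|f\|^2$.
- Consider the terms $V_{Jj}\mathbf 1\{|f_j|\le u_J/8\}$. By (6), their weighted sum at level $J$ has standard deviation $\lesssim Jrq_J/\sqrt{m_J}$. By (4), the sum over all levels has standard deviation $\lesssim r$.
- Consider the terms $V_{Jj}\mathbf 1\{|f_j|>u_J/8\}$. Only levels with $u_J<8\|f\|_\infty$ contribute. For these, $Jr\le\|f\|_\infty^2$ and so $Jr/m_J\le\omega$. Expand the square of the contribution of each group. By (P2) and (8), the variance is at most a constant times
$$\sum_{J\le J'}\sum_{j\le m_J}\frac{Jr}{m_J}\,\omega\,G(u_{J'}/8)\le2\omega\sum_{J'}J'r\,G(u_{J'}/8)\lesssim\omega\|f\|^2 .$$

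Thus $\operatorname{Var}\widetilde T\lesssim r^2+\omega\|f\|^2$. By (P4), for every $\eta>0$,
$$(\operatorname{Var}\widetilde T)^{1/2}\le\eta\|f\|^2+C_\eta r.\tag{9}$$

*Step 7: the radius.* Take $\eta=c_1\sqrt\alpha/2$. By (7), (9) and Chebyshev's inequality, with conditional probability at least $1-\alpha$,
$$T\ge\widetilde T\ge\tfrac12c_1\|f\|^2-C_1r ,$$
where $C_1$ depends only on $\alpha,\xi,R,s$. Define
$$\hat r^2=\min\{\xi^2,\,2(T_++C_1r)/c_1\}\ \text{ on }\Xi,\qquad\hat r=\xi\ \text{ on }\Xi^c.$$
The ball is honest because $\|f\|\le\xi$.

On $\Xi$, Steps 5 and 6 show that the conditional mean of $\hat r^2$ is $\lesssim\|f\|^2+r$. Markov's inequality at level $\alpha/4$ and the bound $\mathbb P(\Xi^c)\le\alpha/4$ complete the proof. ∎

### A.2. Proof of Proposition 3.2

Fix a non-zero smooth function $0\le\psi\le1$ with support in $(0,1)$. For $\sigma\in\{-1,0,1\}^D$ and $0<\delta\le\mu$ put
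$$f_\sigma(x)=\delta\sum_{\ell=1}^D\sigma_\ell\,\psi(Dx-\ell+1),\qquad\lambda_\sigma=\mu+f_\sigma\in\Lambda(0).$$
Then
$$\|f_\sigma\|^2=\delta^2\|\psi\|^2|\sigma|^2/D,\qquad|f_\sigma|_s\lesssim D^s\|f_\sigma\|.\tag{10}$$
The second relation follows by differentiation for integer $s$, and then by Hölder's inequality for general $s$.

*(i)* Let the $\sigma_\ell$ be independent with $\mathbb P(\sigma_\ell=1)=\mathbb P(\sigma_\ell=-1)=a/2$. Put $\delta=c_2\sqrt t$ with $c_2\le\mu$ small. By Chebyshev's inequality, $aD/2\le|\sigma|^2\le3aD/2$ with probability at least $7/8$. On this event, (10) gives
$$\lambda_\sigma\in\Lambda(s),\qquad\|\lambda_\sigma-\mu\|^2\ge d^2:=c_2^2\|\psi\|^2at/2 .$$

Let $\mathbb Q$ be the mixture of the laws $\mathbb P_{\lambda_\sigma}$. Given $X$, both $\mathbb Q$ and $\mathbb P_\mu$ are products over the cells. In cell $\ell$, their total variation distance is at most $a$.

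For one count, the likelihood ratios of the means $\mu+u$ and $\mu+u'$ against $\mu$ have product moment $e^{uu'/\mu}$. The $\chi^2$-divergence in cell $\ell$ is therefore
$$a^2h\Big(\frac{\delta^2}\mu\sum_i\psi^2(DX_i-\ell+1)\Big)\le a^2h(tN_\ell).$$
The squared Hellinger distance is bounded by the $\chi^2$-divergence and by twice the total variation distance. It is subadditive over products, and its square root bounds the total variation distance [Tsy09, Section 2.4]. Hence
$$\operatorname{TV}(\mathbb Q,\mathbb P_\mu)\le\mathbb E\Big[1\wedge\Big(2\sum_\ell H_a(tN_\ell)\Big)^{1/2}\Big]\le\frac18 .$$

Suppose that an honest ball has $\mathbb P_\mu(\hat r^2>\varepsilon)\le\alpha$ for some $\varepsilon<d^2/4$. Consider the event that it contains $\mu$ and has $\hat r^2\le\varepsilon$. This event has $\mathbb P_\mu$-probability at least $1-2\alpha$. On it, the ball contains no function at distance $d$ or more from $\mu$. Its $\mathbb Q$-probability is thus at most $\alpha+1/8$. It follows that $1-2\alpha\le\alpha+1/4$, which contradicts $\alpha<1/4$.

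*(ii)* Let $D=\max\{64,\lceil n^{1/(2p+1)}\rceil\}$ and $\delta=c_3D^{-p}$, with $c_3$ small. By (10), all $\lambda_\sigma$ lie in $\Lambda(p)$. The Varshamov–Gilbert bound [Tsy09, Lemma 2.9] gives at least $2^{D/8}$ vectors in $\{0,1\}^D$ with pairwise Hamming distances at least $D/8$. The corresponding functions have pairwise squared distances at least $\delta^2\|\psi\|^2/8$.

The Kullback–Leibler divergence involves only the marginals of $X$, and
$$\operatorname{KL}(\mathbb P_{\lambda_\sigma},\mathbb P_\mu)\le n\|f_\sigma\|^2/\mu\le c_3^2D/\mu .$$
By Fano's inequality, every rule for identifying $\sigma$ has average error at least
$$1-\frac{c_3^2D/\mu+\log2}{(D/8)\log2}\ge\frac12 .$$
This proves the first assertion. The second follows because an honest ball with $\mathbb P_\lambda(\hat r^2>\varepsilon)\le\alpha$ satisfies $\mathbb P_\lambda(\|\hat\lambda-\lambda\|^2>\varepsilon)\le2\alpha<1/2$. ∎

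### A.3. Proof of Theorem 3.3

For $s>0$, Proposition 3.2(i) applies to every feasible triple. For $s=0$, apply it to $(a/2,t)$, where $(a,t)$ is feasible. Choose $D\ge64/a$ so large that all sites lie in different cells with probability at least $1-1/256$. Together with Proposition 3.2(ii) and $\mu\in\Lambda(p)$, this gives both lower bounds.

For the first upper bound, use Theorem 3.1 with $\hat\lambda=\mu$. For the second, we may assume that $\nu\ge4$. Apply Lemma C.1 to one observation from each even site, and project the result onto the closed convex set $\Lambda(s)$. By Markov's inequality, the squared loss is $\lesssim n^{-2p/(2p+1)}$ with probability at least $1-\alpha/4$. Theorem 3.1 then gives the asserted radius with probability at least $1-3\alpha/4$. ∎

### A.4. Proofs for Examples 3.4 and 3.5

*Proof of (2).* For $s=0$, use $H_a(tK_j)\ge(at)^2/2$. Now let $s>0$ and let $(a,t,D)$ be feasible. The variable $N^{(D)}$ dominates a Binomial$(\nu,1/D)$ variable.

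If $D>\nu$, then $\mathbb P(N^{(D)}\ge1)\ge\nu/(2D)$, and hence $(at)^2\le1/\nu$. If $D\le\nu$, the Paley–Zygmund inequality gives $\mathbb P(N^{(D)}\ge\nu/(2D))\ge1/8$. Since $aD\ge32$, feasibility then forces
$$a^2D\,h\big(t\nu/(2D)\big)\le1/16.\tag{11}$$
In both cases
$$(at)^2\le\min\{D,\nu\}/\nu^2.\tag{12}$$
Combining this with $D\le(at)^{-1/(2s)}$ proves (2).

*Proof for Example 3.5.* Let $n$ be large, and put
$$M=\lfloor n^{2/7}\rfloor,\qquad k=\lfloor n^{5/7}/2\rfloor,\qquad r_n=n^{-6/7}(\log n)^{2/3}.$$
Note that $\nu\ge n/2$.

For the lower bounds take $a=1/(256M)$. For $s=0$, the value $t=n^{-1/2}/(16a)$ is feasible, which matches (2). For $s=1$, take $D=\lfloor r_n^{-1/2}\rfloor$ and $t=D\log n/(20n)$. Then $aD\ge32$, $r_n\lesssim at\le D^{-2}$, and
$$D\,\mathbb EH_a(tN^{(D)})\le aM+a^2De^{2nt/D}\le\tfrac1{256}+O(n^{-1/7+1/10}).$$
Hence $\rho_1(K)\gtrsim r_n$.

Conversely, suppose that a triple feasible for $s=1$ has $at\ge\Gamma r_n$ with $\Gamma\ge1$. Then $D\le r_n^{-1/2}\le\nu$, and (12) gives $D\ge M$. By (11) and $a\ge1/D$, we have $t\lesssim D\log n/n$, and hence $a\gtrsim\Gamma/M$. Since $\mathbb P(N^{(D)}\ge k)\ge M/(2D)$,
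$$D\,\mathbb EH_a(tN^{(D)})\ge\frac M2\min\Big\{a,\frac{(atk)^2}2\Big\}\gtrsim\Gamma .$$
Thus $\Gamma$ is bounded by a constant. ∎

## Appendix B. Proofs of Section 4

### B.1. Proof of Theorem 4.1

*Mixing rate.* We use the monotone coupling for decreasing hazard rates, as in [Bro80]. Let $A_i\ge0$ be the time since the last renewal. Then $(A_i,X_i)$ is a Markov chain. In equilibrium, $\mathbb P(A_i=l)=\mathbb P(L>l)/\mathbb EL$, and $X_i$ is uniform and independent of $A_i$.

The probability of not renewing at age $l$ is $\pi_0=\epsilon$ for $l=0$ and $\pi_l=(l/(l+1))^{1+\theta}$ for $l\ge1$. This sequence is non-decreasing.

Start two copies at time $0$ from independent stationary states. Drive them with the same uniform variables and the same new sites. When the older copy renews, the younger one renews as well, and they agree from then on.

For a stationary Markov chain, $\beta_k$ is the mean total variation distance between the $k$-step law and the stationary law [Dav73]. Therefore
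$$\beta_k\le2\,\mathbb P(A_k\ge k)\le2\epsilon\sum_{l\ge k}l^{-1-\theta}\le2\epsilon(1+1/\theta)k^{-\theta}\le bk^{-\theta}.$$

*The profile.* Given the renewal times, the design is replicated. Its profile $K$ lists the observed lengths of the runs within $\{1,\dots,n\}$. We apply the balls of Subsection A.3 conditionally, so they are honest. Since $\hat r\le\xi$, we may assume that $n$ is large.

Put $m=\lfloor n/(2\mathbb EL)\rfloor$. With probability tending to one, the first $m$ runs that start after time $0$ end by time $n$. Their lengths are independent copies of $L$.

Let $\Gamma\ge2$ and $l_j=(\epsilon m/(\Gamma j))^{1/(1+\theta)}$. If $l_j\le1$, all these lengths are at least $l_j$. Otherwise, the number of lengths that are at least $l_j$ is binomial with mean at least $\Gamma j$. By Chernoff's bound, it is smaller than $j$ with probability at most $e^{-\Gamma j/8}$. For a large constant $\Gamma$ we conclude that, with probability at least $1-\alpha/4$,
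$$\nu\ge m\asymp n,\qquad K_j\gtrsim(n/j)^{1/(1+\theta)}\quad\text{for all }j\le m.\tag{13}$$

*The rate.* By Subsection A.3, it suffices to show that $\rho_s(K)\lesssim\Delta_n$ under (13). In view of (1) and (2), it remains to prove $\rho_0(K)\lesssim\varrho_n(\theta)$ for $\theta\le1$.

Let $(a,t)$ be feasible and put $J=\lceil1/a\rceil$, so that $a\le2/J$. If $J>m$, then $at\lesssim1/n$. Otherwise $h(tK_J)<1/a$, since the first $J$ terms of $\sum_jH_a(tK_j)$ would sum to at least one if this failed.

For $\theta<1$, this gives
$$at\le\frac{2\log(2J+2)}{JK_J}\lesssim n^{-1/(1+\theta)}\,\frac{\log(2J+2)}{J^{\theta/(1+\theta)}}\lesssim n^{-1/(1+\theta)} .$$

Let $\theta=1$. If $J>n^{3/4}$, then $at\le2n^{-3/4}$. Otherwise, since $H_a(tK_j)=a^2h(tK_j)$ for $j\ge J$,
$$\frac1{64}\ge(at)^2\sum_{j=J}^mK_j^2\gtrsim(at)^2\,n\log n .$$
This completes the proof. ∎

### B.2. Proof of Theorem 4.2

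By Proposition 3.2(ii) and $\mu\in\Lambda(p)$, it suffices to prove the first assertion. We apply Proposition 3.2(i) with
$$a=1,\qquad D=\lceil32n^{2/(4s+1)}\rceil,\qquad t=c_4\Delta_n .$$
For small $c_4$ we have $t\le D^{-2s}$.

Put $q=\min\{n,\lceil(1024\,bn)^{1/(1+\theta)}\rceil\}$. If $q=n$, let $X^*=X$. Otherwise let $X^*$ be given by Lemma D.2 with block length $q$, so that
$$\mathbb P(X^*\ne X)\le2nbq^{-1-\theta}\le1/512 .$$

Two coordinates of $X^*$ in different blocks of the same parity share a cell with probability $1/D$. For two coordinates at distance $k$ within one block, this probability is at most $1/D+\beta_k$. Splitting each cell count by parity gives
$$\mathbb E\sum_\ell(N_\ell^*)^2\le\frac{2n^2}D+2n\Big(1+2\sum_{k=1}^q\beta_k\Big)\lesssim n^{8s/(4s+1)}+\varrho_n(\theta)^{-2}\lesssim\Delta_n^{-2}.$$

For small $c_4$, Markov's inequality yields $t^2\sum_\ell(N_\ell^*)^2\le1/256$ with probability at least $1-1/512$. If this holds and $X^*=X$, then $\sum_\ell H_1(tN_\ell)\le1/256$. Hence
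$$\mathbb E\Big[1\wedge\sum_\ell H_1(tN_\ell)\Big]\le\frac1{256}+\frac2{512}=\frac1{128},$$
and Proposition 3.2(i) gives the claim. ∎

## Appendix C. A technical lemma

Adaptive estimation from independent data by block thresholding is classical; see [HKP98]. We prove the version used above.

**Lemma C.1.** *From $m\ge2$ independent observations one can construct an estimator $\tilde\lambda$, not depending on $p$, such that for every $p>0$,*
$$\sup_{\lambda\in\Lambda(p)}\mathbb E\|\tilde\lambda-\lambda\|^2\lesssim m^{-2p/(2p+1)}.$$

*Proof.* Use the blocks $\{0\}$ and $\{j:2^{k-1}\le|j|<2^k\}$, whose sizes are $d=1$ and $d=2^k$. Keep those with $d\le m$. In one block, let $\vartheta$ be the coefficient vector of $\lambda$, and put $\hat\vartheta_j=m^{-1}\sum_iY_i\phi_j(X_i)$.

The error $e=\hat\vartheta-\vartheta$ is an average of independent centred vectors. Their covariance is at most $vI$, where $v=\xi+\xi^2$, and the fourth moment of their norm is $\lesssim d^2$. Hence
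$$\mathbb E|e|^2\le\gamma^2:=\frac{vd}m,\qquad\operatorname{Var}|e|^2\lesssim\frac{d^2}{m^3}+\frac d{m^2}\lesssim\frac d{m^2}.$$
The estimator $\tilde\vartheta=(1-\gamma/|\hat\vartheta|)_+\hat\vartheta$ satisfies
$$|\tilde\vartheta-\vartheta|\le2\min\{|\vartheta|,\gamma\}+(|e|-\gamma)_+,\qquad\mathbb E(|e|-\gamma)_+^2\le\frac{\operatorname{Var}|e|^2}{4\gamma^2}\lesssim\frac1m .$$
Estimate all other coefficients by zero. The total risk is at most a constant times
$$\sum_{k\ge0}\min\{2^{-2pk},2^k/m\}+\frac{\log m}m+m^{-2p}\lesssim m^{-2p/(2p+1)}.\qquad∎$$

## Appendix D. Concentration and coupling

**Lemma D.1** (Bernstein's inequality; [BLM13, Chapter 2]). *If $S$ is a Poisson variable with mean $m$ and $y>0$, then*
$$\mathbb P(|S-m|\ge y)\le2\exp\Big(-\frac{y^2}{2(m+y/3)}\Big).$$

**Lemma D.2** (Berbee's coupling, in the form used in [Vie97, Kro17]). *Cut a stationary sequence into consecutive blocks of length $q$. On an enlarged probability space there is a sequence $X^*$ with the following properties. Each block of $X^*$ has the law of the corresponding block of $X$ and differs from it with probability at most $\beta_q$. The odd blocks of $X^*$ are independent, and so are the even blocks.*

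## References

[AKO11] A. Andoni, R. Krauthgamer and K. Onak. Streaming algorithms via precision sampling. *FOCS* (2011). arXiv:1011.1263.

[AL26] P. M. Aronow and P. Lopatto. Adaptive confidence sets for binary regression without design smoothness. arXiv:2608.01309.

[APS18] E. Arias-Castro, B. Pelletier and V. Saligrama. Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. *J. Nonparametr. Stat.* 30 (2018).

[Bar04] Y. Baraud. Confidence balls in Gaussian regression. *Ann. Statist.* 32 (2004).

[BCV01] Y. Baraud, F. Comte and G. Viennet. Adaptive estimation in autoregression or β-mixing regression via model selection. *Ann. Statist.* 29 (2001).

[BLM13] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[BN13] A. D. Bull and R. Nickl. Adaptive confidence sets in $L^2$. *Probab. Theory Related Fields* 156 (2013).

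[Bro80] M. Brown. Bounds, inequalities, and monotonicity properties for some specialized renewal processes. *Ann. Probab.* 8 (1980).

[CCT17] O. Collier, L. Comminges and A. B. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* 45 (2017).

[CL06] T. T. Cai and M. G. Low. Adaptive confidence balls. *Ann. Statist.* 34 (2006).

[CMS22] J. Chhor, R. Mukherjee and S. Sen. Sparse signal detection in heteroscedastic Gaussian sequence models: sharp minimax rates. arXiv:2211.08580.

[Dav73] Yu. A. Davydov. Mixing conditions for Markov chains. *Theory Probab. Appl.* 18 (1973).

[DM24] N. Deb and D. Mukherjee. Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978.

[HKP98] P. Hall, G. Kerkyacharian and D. Picard. Block threshold rules for curve estimation using kernel and wavelet methods. *Ann. Statist.* 26 (1998).

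[IS03] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.

[JL03] A. Juditsky and S. Lambert-Lacroix. Nonparametric confidence set estimation. *Math. Methods Statist.* 12 (2003).

[Kro17] M. Kroll. Nonparametric Poisson regression from independent and weakly dependent observations by model selection. arXiv:1708.02405.

[KWB25] L. Kania, L. Wasserman and S. Balakrishnan. Testing random effects for binomial data. arXiv:2504.13977.

[Li89] K.-C. Li. Honest confidence regions for nonparametric regression. *Ann. Statist.* 17 (1989).

[RV06] J. Robins and A. van der Vaart. Adaptive nonparametric confidence sets. *Ann. Statist.* 34 (2006).

[TL86] M. S. Taqqu and J. B. Levy. Using renewal processes to generate long-range dependence and high variability. In *Dependence in Probability and Statistics.* Birkhäuser, 1986.

[Tsy09] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

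[Vie97] G. Viennet. Inequalities for absolutely regular sequences: application to density estimation. *Probab. Theory Related Fields* 107 (1997).
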